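# Maximum entropy networks can need exponentially many neurons: sharp width bounds for linear context-dependent tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hruza and Ostojic construct networks by sampling neurons independently from the most random weight distribution compatible with a task. They solve this problem for input selection and propose extending it to arbitrary context-dependent linear combinations of stimuli. We bound the number of neurons that this extension needs. We consider $K$ contexts, $M$ stimuli and binary gains, with the output variance and the average input variance fixed above the feasibility threshold. A width of order $M2^{2K/3}$ always suffices, and the exponent $2/3$ cannot be improved. For random tasks with $1\ll M\ll K$, a sampled network of at most $2^{(2/3-\delta)K}$ neurons is asymptotically no better than a silent network, although $O(M)$ suitably chosen neurons perform the task. For these tasks, giving up $\Delta$ bits of entropy per neuron changes the required width to order $MK/\Delta$, for $2^{-(2/3-\delta)K}\le\Delta\ll M$. Subexponential width also fails for every task of bounded operator norm with $M=O(K)$ and non-vanishing overlap between contexts. Finally, input selection needs only polynomial width, but an arbitrarily weak fixed leak within groups of $r$ contexts raises the width needed for vanishing error to $2^{\frac23(1-1/r)K+o(K)}$.

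## Significance Statement

The maximum entropy principle predicts neural connectivity without reference to a learning rule. Its prediction is a distribution, which performs the task on average. We show that, when a task has many overlapping contexts, this average can rest on neurons too rare to appear in a network of realistic size. Sacrificing one bit of entropy per neuron removes the problem. Network size is therefore a constraint that a normative theory of connectivity has to include.

## 1 Introduction

Flexible behavior requires the same stimuli to be combined differently in different contexts [1]. To ask what such computations imply for connectivity, Hruza and Ostojic [2] applied the maximum entropy principle [3] to gain-modulated linear networks. They write the task as moment constraints on the weights of one neuron, maximize entropy, and obtain a *maximum entropy network* by sampling from the result. For input selection, where context $c$ asks for stimulus $c$, the predicted statistics resemble those of trained networks. They suggest that general linear combinations of stimuli can be treated in the same way, with a possible loss of symmetry as the only new difficulty.

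This construction requires a finite sample to represent the distribution. The usual estimates for two-layer networks give a squared error of order $1/N$ with $N$ neurons when the contribution of each neuron is bounded [4,5]. A maximum entropy distribution fixes only the second moments of the weights, so these estimates do not determine how large $N$ has to be.

Here we answer this question for binary gains. The calculation of [2] extends to every linear task, but the sampled networks can fail until their width is exponential in the number of contexts. The cause is a cube-root law: the probability of a gain pattern is proportional to the cube root of its share of the squared output weight. This law gives a universal upper bound with exponent $2/3$ (Theorem 1).

Our main result is that random tasks with many more contexts than stimuli attain this exponent, and that they obey a tight trade-off between width and entropy (Theorem 2). We then show that overlap between contexts is enough to rule out subexponential width (Theorem 3). Last, we compute the exponent exactly for symmetric tasks arbitrarily close to input selection (Theorem 4). All proofs are in the appendices.

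## 2 Linear context-dependent tasks

### 2.1 Gain-modulated linear networks

A task is a nonzero matrix $A\in\mathbb R^{M\times K}$ with columns $A_c$. Given a stimulus $u\in\mathbb R^M$ and a context $c$, the target output is $A_c\cdot u$. Input selection is the case $A=\mathrm{Id}$.

Following [2], neuron $i$ has an output weight $w_i\in\mathbb R$, input weights $I_i\in\mathbb R^M$ and a gain pattern $D_i\in\{0,1\}^K$. The network outputs $\hat A_c\cdot u$, and its loss is $\mathcal L$, where

$$
\hat A=\frac1N\sum_{i=1}^N w_iI_iD_i^T,\qquad \mathcal L=\frac1K\|\hat A-A\|_F^2. \tag{1}
$$

This is the mean squared error for standard Gaussian stimuli and a uniformly chosen context. If the columns of $A$ have unit length, the silent network $\hat A=0$ has loss $1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius product. Limits are taken as $K\to\infty$, and "with high probability" means with probability tending to one.

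### 2.2 Task constraints and minimal weight scale

We call a distribution of $(w,I,D)$ *feasible* if

$$
\mathbb E[wID^T]=A,\qquad \mathbb E[w^2]=\sigma^2,\qquad \mathbb E|I|^2=M\sigma^2. \tag{2}
$$

The last constraint fixes the average input variance and does not depend on a basis of stimulus space. In [2], each $\mathbb E[I_a^2]$ is fixed separately. By symmetry, the two conventions give the same maximizer for input selection and for the tasks of Theorem 4.

The smallest possible $\sigma$ is set by the *cost* of the task,

$$
\mathcal E=\max\{\langle A,U\rangle^2:\ |UD|\le1\text{ for all }D\in\{0,1\}^K\},\qquad \sigma_*^4=\mathcal E/M. \tag{3}
$$

For any random vector $Y$ and random pattern $D$, the definition gives

$$
A=\mathbb E[YD^T]\quad\Longrightarrow\quad \mathcal E\le(\mathbb E|Y|)^2\le\mathbb E|Y|^2. \tag{4}
$$

Taking $Y=wI$ and applying Cauchy–Schwarz shows that feasibility requires $\sigma\ge\sigma_*$.

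## 3 Maximum entropy distribution

Three distributions on gain patterns will be needed. The first is the uniform distribution $\mu$. The second is the fraction $p_D(D)$ of neurons with pattern $D$ under the maximum entropy distribution. The third is the share of the squared output weight that these neurons hold,

$$
\nu(D)=p_D(D)\,v(D),\qquad v(D)=\mathbb E[w^2\mid D]/\sigma^2 .
$$

**Proposition.** *Let $\sigma>\sigma_*$. There is a unique feasible distribution $p^*$ of maximal entropy. For some matrix $B$ and numbers $b,\tau>0$, with $q(D)=b^2-|BD|^2>0$ for all $D$, it is given by*

$$
p_D\propto q^{-1/2},\qquad w\mid D\sim\mathcal N\big(0,\sigma^2\tau/q(D)\big),\qquad I=\sigma^{-2}wBD+\xi, \tag{5}
$$

*where $\xi\sim\mathcal N(0,\tau\sigma^{-2}\mathrm{Id})$ is independent of $(w,D)$. Moreover $\tau\le\sigma^4$, and*

$$
A=B\,\mathbb E_\nu[DD^T],\qquad \langle A,B\rangle=\mathbb E_\nu|BD|^2=b^2-\tau\in[\mathcal E,\mathcal E+\tau], \tag{6}
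$$

$$
p_D=\frac1m\,\nu^{1/3}\mu^{2/3},\qquad\text{with}\quad \frac{\sigma^4-\sigma_*^4}{2M\sigma^4}\le m^3\le1. \tag{7}
$$

Eq. (5) is the Gaussian mixture of [2], written for a general task. Our results rest on Eqs. (6) and (7).

Eq. (6) says that the structured part of the input weights has minimal cost up to an additive constant. This holds at every fixed weight scale, because any input variance that is saved can be spent on noise, which increases entropy. The distribution $\nu$ must therefore favor the patterns that implement the task most cheaply.

Eq. (7) says that the neurons do not follow $\nu$. By Hölder's inequality, for any set $R$ of patterns,

$$
p_D(R)\le\frac{\mu(R)^{2/3}}m,\qquad\text{and also}\qquad v(D)=m\big(2^K\nu(D)\big)^{2/3}. \tag{8}
$$

If there are only $2^{o(K)}$ cheap patterns, the task is carried by a fraction of about $2^{-2K/3}$ of the neurons.

## 4 Width of sampled networks

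In this section the $N$ neurons are drawn independently from a feasible distribution $p$. The *entropy deficit* of $p$ is $H(p^*)-H(p)$, measured in bits.

### 4.1 Upper bounds

**Theorem 1.** *Let $A$ be any task and let $\sigma>\sigma_*$.*

1. *Networks sampled from $p^*$ satisfy $\mathbb E\mathcal L\le3\sigma^4M\,2^{2K/3}/N$.*
2. *For every $0<\Delta\le K$ there is a feasible distribution with deficit at most $\Delta$ for which $\mathbb E\mathcal L\le3\sigma^4MK/(\Delta N)$.*
3. *If $K\ge3$ and $A^TA=\mathrm{Id}$, networks sampled from $p^*$ satisfy $\mathbb E\mathcal L\le3\sigma^4M(4K)^{1/3}/N$.*

Part 2 with $\Delta=K$ shows that $O(M)$ neurons achieve any fixed accuracy at a fixed weight scale. Part 3 shows that sampling from $p^*$ works at polynomial width for the task studied in [2].

### 4.2 Random tasks

Suppose that each context asks for the projection of the stimulus onto a random direction.

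**Theorem 2.** *Let $M\to\infty$ and $M/K\to0$, and let the columns of $A$ be independent and uniform on the unit sphere. Then $\sigma_*^4\le2\pi$, and $\sigma_*^4\to2\pi$ in probability.*

*Fix $\sigma^4>2\pi$ and $\delta>0$. Let $p$ be any feasible distribution, possibly depending on $A$, with deficit at most $\Delta=o(M)$. If*

$$
N\le2^{(2/3-\delta)K}\qquad\text{and}\qquad N\Delta=o(MK),
$$

*then a network sampled from $p$ has $\mathcal L\ge1-o(1)$ with high probability.*

For $\Delta=0$, Theorems 1 and 2 give a sharp threshold. A maximum entropy network with $2^{(2/3-\delta)K}$ neurons is asymptotically no better than silence, and one with $2^{(2/3+\delta)K}$ neurons has vanishing loss.

For $2^{-(2/3-\delta)K}\le\Delta=o(M)$, the two theorems show that the best achievable width is of order $MK/\Delta$. In this range, the network as a whole must give up of the order of one bit for each entry of the task matrix.

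### 4.3 Overlapping contexts

The next bound applies to deterministic tasks, including those with as many stimuli as contexts. We measure the overlap between contexts by

$$
\chi=\frac1K\sum_{c\ne d}(A_c\cdot A_d)^2 .
$$

**Theorem 3.** *Consider any sequence of tasks with $M=O(K)$ and $\|A\|\le L$ for a constant $L$. Fix $\sigma>\limsup\sigma_*$. If $N=2^{o(K)}$, a network sampled from $p^*$ satisfies, with high probability,*

$$
\mathcal L\ge\frac{\chi}{6L^2}-o(1).
$$

Within this class, subexponential maximum entropy networks can reach vanishing loss only if the contexts are asymptotically orthogonal, in the sense that $\chi\to0$. For example, a square matrix with independent $\mathcal N(0,1/K)$ entries has $\chi\to1$ and $\|A\|\to2$. Its loss is therefore at least $1/24-o(1)$.

### 4.4 Input selection with a weak leak

Take $M=K$, divide the contexts into groups of size $r$, and let $P$ be the matrix that averages within each group. Consider

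$$
A=(1-\epsilon)\,\mathrm{Id}+\epsilon P. \tag{9}
$$

Each context asks for its own stimulus, mixed with a small amount of the mean stimulus of its group. All contexts are equivalent, and $\|A-\mathrm{Id}\|=\epsilon$.

**Theorem 4.** *Fix $r\ge2$, $0<\epsilon<1$, $\sigma^4>4$ and $\delta>0$, and let $K\to\infty$ through multiples of $r$. Put $\theta=\frac23(1-\frac1r)$. For networks sampled from $p^*$ on the task (9):*

1. *If $N\le2^{(\theta-\delta)K}$, then $\mathcal L\ge\epsilon^2(r-1)/r^2-o(1)$ with high probability.*
2. *If $N\ge2^{(\theta+\delta)K}$, then $\mathbb E\mathcal L\to0$.*

The loss in part 1 is that of the best diagonal matrix, which ignores the leak altogether. The exponent is $0$ at $\epsilon=0$ by Theorem 1, and jumps to $\theta$ for every $\epsilon\in(0,1)$. Taking $r$ large, every operator-norm neighborhood of input selection contains tasks whose exponent is arbitrarily close to $2/3$.

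## 5 Discussion

Our results locate an obstacle to extending maximum entropy networks beyond input selection. It is present even in highly symmetric tasks. When contexts overlap, correlated gains implement the task more cheaply than independent gains. Entropy maximization obtains this saving by giving enormous weights to very rare neurons. Sampling those neurons slightly more often, with smaller weights, restores polynomial width.

Related effects are known in other settings. Van Meegen and Sompolinsky [6] found, using mean-field theory and simulations, that a few outlier neurons carry the task in non-lazy Bayesian ReLU networks. Condensation under several moment constraints is studied in [7,8]. Those works concern ensembles in which the variables are constrained jointly, whereas our neurons are sampled independently from a maximizer that meets every constraint. Exponential width requirements have also been reported for mean-field training dynamics [9].

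The closest precedent for the mechanism is due to Bunte and Lapidoth [10]. They showed that average cost constraints need not reduce the maximal Rényi entropy rate of order below one. In our problem, $\frac32\log m$ equals the Rényi entropy of order $1/3$ of $\nu$, up to a constant. The form of the threshold is consistent with the sample size $e^{\mathrm{KL}}$ of importance sampling [11], with $\nu$ as the target and $p_D$ as the proposal. Theorem 1 uses the standard sampling argument [4], and its second part adapts defensive mixtures [12]. To our knowledge, the width lower bounds, the sharp exponents and the trade-off with entropy are new.

Our results concern the linearized model with binary gains and a fixed weight scale. The sampled networks are neither rescaled nor retrained, and we make no claim about gradient descent. Theorems 2 and 3 use the average input variance constraint in Eq. (2). Theorem 3 does not identify the exponent, which remains open for random square tasks.

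## Appendix A. Maximum entropy calculation

Logarithms are natural, and $\mathbf 1$ is the all-ones vector. Entropy is taken with respect to Lebesgue measure in $(w,I)$ and counting measure in $D$.

### A.1 Proof of the Proposition

**Dual problem.** Consider densities $Z^{-1}\exp(-\alpha w^2-\beta|I|^2+wI^T\gamma D)$ on the open parameter set where $\alpha,\beta>0$ and $|\gamma D|^2<4\alpha\beta$ for all $D$. Gaussian integration gives

$$
Z=\pi^{(M+1)/2}\alpha^{-1/2}\beta^{-M/2}\sum_D\Big(1-\frac{|\gamma D|^2}{4\alpha\beta}\Big)^{-1/2}.
$$

By Eq. (3), $\langle\gamma,A\rangle\le2\sqrt{\alpha\beta\mathcal E}\le\sigma_*^2(\alpha+M\beta)$. Therefore

$$
\log Z+\sigma^2(\alpha+M\beta)-\langle\gamma,A\rangle\ \ge\ \log Z+(\sigma^2-\sigma_*^2)(\alpha+M\beta).
$$

The right side tends to $+\infty$ at the boundary of the parameter set and at infinity. The left side thus has an interior minimum. Its stationarity equations are the constraints (2), so the corresponding density $p^*$ is feasible.

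Since $\log p^*$ is an affine combination of the constrained quantities, every feasible $p$ satisfies

$$
H(p^*)-H(p)=\mathrm{KL}(p\,\|\,p^*). \tag{A1}
$$

This proves optimality and uniqueness. Completing the square gives Eq. (5), with $\tau=\sigma^2/(2\beta)$, $B=\tau\gamma$ and $b^2=4\alpha\beta\tau^2$.

**Cost.** Since $v=\tau/q$, we have $\mathbb E_\nu q=\tau$. The task constraint reads $A=B\,\mathbb E_\nu[DD^T]$. Together these give the equalities in Eq. (6).

Eq. (4) with $Y=BD$ and $D\sim\nu$ gives $\mathcal E\le b^2-\tau$. Eq. (3) gives

$$
b^2-\tau=\langle A,B\rangle\le b\sqrt{\mathcal E}\le(b^2+\mathcal E)/2,
$$

so $b^2\le\mathcal E+2\tau$.

The input variance constraint reads $M\sigma^4=(b^2-\tau)+M\tau$. It implies $\tau\le\sigma^4$ and $b^2\le M\sigma^4$. It also implies $M\sigma^4\le\mathcal E+(M+1)\tau$, so that $\tau\ge(\sigma^4-\sigma_*^4)/2$.

**Cube-root law.** Let $Z_D=\mathbb E_\mu q^{-1/2}\ge1/b$. Then $p_D=\mu q^{-1/2}/Z_D$ and $\nu=\mu\tau q^{-3/2}/Z_D$. This gives Eq. (7) with $m^3=\tau Z_D^2\ge\tau/b^2$. Finally, $m=\sum_D\nu^{1/3}\mu^{2/3}\le1$ by Hölder's inequality. ∎

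### A.2 Proof of Theorem 1

Suppose that a feasible distribution is centered Gaussian conditionally on $D$, with $\mathbb E[w^2\mid D]\le\sigma^2v_{\max}$. Wick's formula gives $\mathbb E[w^2I_a^2\mid D]\le3\,\mathbb E[w^2\mid D]\,\mathbb E[I_a^2\mid D]$. Since $\hat A$ is unbiased and $|D|^2\le K$,

$$
\mathbb E\mathcal L\le\frac{\mathbb E[w^2|I|^2]}N\le\frac{3\sigma^4M\,v_{\max}}N. \tag{A2}
$$

**Part 1.** Eq. (8) gives $v\le2^{2K/3}$.

**Part 2.** Put $\eta=\Delta/K$. Draw $D$ from $\tilde p_D=(1-\eta)p_D+\eta\nu$, draw $w\mid D$ from $\mathcal N(0,\sigma^2\nu/\tilde p_D)$, and draw $I$ as in Eq. (5). The constraints depend only on $\nu$, $B$ and $\tau$, so they still hold. Eq. (A2) applies with $v_{\max}=1/\eta$.

Up to constants independent of $\eta$, the entropy is

$$
\sum_D\tilde p_D\Big(-\log\tilde p_D+\tfrac12\log\frac\nu{\tilde p_D}\Big)=-\tfrac32\,\mathrm{KL}(\tilde p_D\|p_D)+\text{const}.
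$$

By convexity, the entropy lost is at most

$$
\tfrac32\eta\,\mathrm{KL}(\nu\|p_D)=\tfrac32\eta\,\mathbb E_\nu\log v\le\eta K\log2,
$$

which is $\Delta$ bits.

**Part 3.** Any permutation of the orthonormal columns of $A$ is realized by an orthogonal transformation of stimulus space. By uniqueness, $\nu(D)$ depends only on $S=\sum_cD_c$.

The matrix $C=\mathbb E_\nu[DD^T]$ has eigenvalue $c_\parallel=\mathbb E_\nu S^2/K$ along $\mathbf 1$. On the orthogonal complement its eigenvalue is

$$
c_\perp=\frac{\mathbb E_\nu[S(K-S)]}{K(K-1)}\le\frac K{4(K-1)} .
$$

With $t=c_\perp/c_\parallel$, we have $|BD|^2=D^TC^{-2}D\propto S(K-S)+t^2S^2$, and $\nu(D)$ increases with this quantity. Comparing $S$ with $K-S$ gives $\mathbb E_\nu S\ge K/2$. Hence $c_\parallel\ge K/4$ and $0<t\le1/(K-1)$.

The parabola therefore has its maximum in $\big(\frac K2,\frac K2+\frac1{2(K-2)}\big]$, and $\nu(D)$ is largest at $S=\lceil K/2\rceil$. Thus

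$$
2^K\nu(D)\le2^K\Big/\binom K{\lceil K/2\rceil}\le2\sqrt K,
$$

and Eq. (8) gives $v\le(4K)^{1/3}$. ∎

### A.3 Projections of the sampled output

For a network sampled from $p^*$ and a fixed matrix $U$, Eq. (5) gives

$$
\langle\hat A,U\rangle=\sum_i\omega_i\,BD_i\cdot UD_i+\zeta,\qquad \omega_i=\frac{w_i^2}{N\sigma^2},\qquad \mathbb E\zeta^2=\frac\tau N\,\mathbb E_\nu|UD|^2, \tag{A3}
$$

where $\zeta=N^{-1}\sum_iw_i\,\xi_i\cdot UD_i$. For any function $f$ we have $\mathbb E\sum_i\omega_if(D_i)=\mathbb E_\nu f$.

## Appendix B. Random tasks: proof of Theorem 2

### B.1 Counting the cheap patterns

Define $\rho(D)=\sqrt{2\pi M}\,|AD|/K$. We claim that for every fixed $\lambda\ge1$, with high probability,

$$
\sum_De^{\lambda K(\rho(D)-1)}\le e^{K/\lambda}. \tag{B1}
$$

Fix a unit vector $y$. The variables $z_c=\sqrt{2\pi M}\,A_c\cdot y$ are independent and identically distributed. They are sub-Gaussian uniformly in $M$ and converge in law to $z\sim\mathcal N(0,2\pi)$ [13, Ch. 3].

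Let $\psi(z)=\log(1+e^{\lambda z})\le\lambda z_++e^{-\lambda|z|}$. The limit variable has $\mathbb Ez_+=1$ and density at most $1/(2\pi)$. Hence

$$
\mathbb E\psi(z_c)\le\lambda+\frac1{\pi\lambda}+o(1).
$$

By Hoeffding's inequality for sub-Gaussian variables, outside an event of probability $e^{-c_\lambda K}$,

$$
\sum_De^{\lambda\sum_cD_cz_c}=e^{\sum_c\psi(z_c)}\le e^{K(\lambda+1/(2\lambda))}.
$$

Take an $\eta$-net of the unit sphere with $\eta=1/(8\lambda^2)$ and at most $(3/\eta)^M=e^{o(K)}$ points. With high probability the last bound holds at every point of the net. For each $D$, some net point satisfies $\sum_cD_cz_c\ge(1-\eta)K\rho(D)$. Therefore

$$
\sum_De^{\lambda(1-\eta)K\rho(D)}\le e^{K(\lambda+1/(2\lambda))+o(K)}.
$$

This implies $\rho\le2$ for large $K$, so that $\lambda\eta K\rho\le K/(4\lambda)$. Eq. (B1) follows.

Since $\lambda$ is arbitrary, Eq. (B1) gives $\max\rho\le1+o(1)$ with high probability. It also shows that

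$$
R=\{D:\rho(D)\ge1-\lambda^{-2}\}\qquad\text{has}\qquad|R|\le e^{2K/\lambda}.
$$

We fix $\lambda=\max(1,8/\delta)$ and condition on a task with these two properties.

### B.2 Minimal weight scale

Let $g\sim\mathcal N(0,\mathrm{Id}_M)$, and set $D_c=1$ exactly when $A_c\cdot g>0$. Then $A=\sqrt{2\pi}\,\mathbb E[gD^T]$, and Eq. (4) gives $\mathcal E\le2\pi M$. Taking $U\propto A$ in Eq. (3) gives $\mathcal E\ge2\pi M/\max\rho^2$. This proves the claims about $\sigma_*$.

The same representation shows that every orthogonal projector $Q$ of rank $k$ satisfies

$$
\langle A,QA\rangle=\sqrt{2\pi}\,\mathbb E[Qg\cdot AD]\le K\sqrt{k/M}\,\max\rho. \tag{B2}
$$

### B.3 Few sampled neurons have cheap patterns

We have $1/m=O(M^{1/3})$. By Eq. (8) and the choice of $\lambda$, $p_D(R)\le2^{-(2/3-\delta/2)K}$ for large $K$.

By Eq. (A1) and the variational inequality for relative entropy, every nonnegative function $f$ satisfies

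$$
\mathbb E_pf\le\Delta\log2+\log\mathbb E_{p^*}e^f. \tag{B3}
$$

Choosing $f=\frac14\delta K\log2\cdot1_{D\in R}$ yields

$$
N\,p(D\in R)\le\frac{4N\Delta}{\delta K}+o(1)=o(M). \tag{B4}
$$

### B.4 The other patterns contribute little

Let $\nu_p$ be the distribution of squared output weight under $p$, and continue to write $\xi=I-\sigma^{-2}wBD$. Fix an orthogonal projector $\Pi$, and put $h=\max|AD|=O(K/\sqrt M)$.

Under $p^*$, the variable $X=\xi\cdot\Pi AD$ is centered Gaussian given $D$, with variance at most $\sigma^2h^2$. Thus $f=X^2/(4\sigma^2h^2)$ has $\mathbb E_{p^*}e^f\le\sqrt2$, and Eq. (B3) gives

$$
\mathbb E_pX^2\le4\sigma^2h^2(1+\Delta)=o(K^2).
$$

By Cauchy–Schwarz, $\mathbb E_p|wX|=o(K)$.

Eq. (6) gives $b^2\le2\pi M+2\sigma^4$, so $|BD\cdot\Pi AD|\le b|AD|\le K\rho(D)+o(K)$. For every set $T$ of patterns we obtain, uniformly in $\Pi$,

$$
\mathbb E_p\big[\,|wI\cdot\Pi AD|\,1_{D\in T}\big]\le K\,\mathbb E_{\nu_p}[\rho\,1_T]+o(K).
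$$

First take $\Pi=\mathrm{Id}$ and let $T$ contain all patterns. Feasibility gives $\mathbb E_p[wI\cdot AD]=\|A\|_F^2=K$. Hence

$$
1-o(1)\le\mathbb E_{\nu_p}\rho\le1+o(1)-\lambda^{-2}\nu_p(R^c),
$$

so $\nu_p(R^c)=o(1)$. Now taking $T=R^c$ gives

$$
\sup_\Pi\ \mathbb E_p\big[\,|wI\cdot\Pi AD|\,1_{D\notin R}\big]=o(K). \tag{B5}
$$

### B.5 Lower bound on the loss

In the sampled network, let $\Pi$ project onto the orthogonal complement of $\{I_i:D_i\in R\}$. By Eq. (B4) and Markov's inequality, $\mathrm{Id}-\Pi$ has rank $o(M)$ with high probability. Eq. (B2) then gives $\langle A,\Pi A\rangle\ge K-o(K)$.

Neurons with $D_i\in R$ contribute zero to $\langle\hat A,\Pi A\rangle$. On the event $D_i\notin R$, the projector $\Pi$ equals the one built from the other neurons, which is independent of neuron $i$. Eq. (B5) therefore gives $\mathbb E|\langle\hat A,\Pi A\rangle|=o(K)$.

Thus $\langle A-\hat A,\Pi A\rangle\ge K-o(K)$ with high probability. Since $\|\Pi A\|_F^2\le K$, Cauchy–Schwarz gives $\mathcal L\ge1-o(1)$. ∎

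## Appendix C. Overlapping contexts: proof of Theorem 3

We compare $B$ with the solution that uses independent gains. Define

$$
C_0=\mathbb E_\mu[DD^T]=\tfrac14(\mathrm{Id}+\mathbf 1\mathbf 1^T),\qquad B_0=AC_0^{-1},
$$

$$
\mathcal E_0=\langle A,B_0\rangle=4\|A\|_F^2-\frac{4|A\mathbf 1|^2}{K+1}.
$$

Let $\Gamma=\mathcal E_0-\mathcal E$. Eq. (4) with $Y=B_0D$ and $D\sim\mu$ gives $0\le\Gamma\le\mathcal E_0=O(K)$. By Eq. (6), $b^2=\mathcal E+O(1)=O(K)$.

### C.1 Correlated gains are cheaper

Let $V$ be the off-diagonal part of $G=A^TA$. Then $\|V\|_F^2=\chi K$. Also $\|V\|\le L^2$, because $-\mathrm{diag}\,G\preceq V\preceq G$. Put $s=1/(4L^2)$ and $X=\mathrm{Id}+sV$.

We realize $X$ as a covariance of signs by Krivine's sine transform [14]. The operator norm is submultiplicative under entrywise products, so the entrywise sine of $\frac\pi2sV$ has norm at most $\sinh(\pi/8)<1$. Adding the identity gives a correlation matrix. The sign vector $x$ of a centered Gaussian vector with this correlation matrix has mean zero and, by the arcsine formula, covariance $X$.

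Apply Eq. (4) with $D=(\mathbf 1+x)/2$ and $Y=2AX^{-1}x$. Using $X^{-1}=\mathrm{Id}-sV+s^2VX^{-1}V$ and $\|X^{-1}\|\le4/3$, we find

$$
\mathcal E\le4\,\mathrm{Tr}(GX^{-1})\le4\Big(\|A\|_F^2-s\chi K+\tfrac43s^2L^2\chi K\Big).
$$

Since $\mathcal E_0\ge4\|A\|_F^2-4L^2$,

$$
\Gamma\ge\frac{2\chi K}{3L^2}-4L^2. \tag{C1}
$$

### C.2 A bound satisfied by all sampled neurons

Let $F(D)=BD\cdot B_0D$. Its mean under $\mu$ is $\langle A,B\rangle\le b^2$.

Write $BD=\bar Bx$, with $\bar B=\frac12(B\mathbf 1,\,B)$ and $x=(1,\,2D-\mathbf 1)$, and define $\bar B_0$ in the same way. Since $F=\bar Bx\cdot\bar B_0x$ is even in $x$, we may take $x$ uniform on $\{\pm1\}^{K+1}$. By convexity, $|\bar Bx|\le b$ on the whole cube $[-1,1]^{K+1}$. Moreover $\|\bar B_0\|^2=\|AC_0^{-1}A^T\|\le4L^2$.

We now use decoupling [13, Ch. 6]. Let $T$ be a uniformly random subset of coordinates, and let $x_T$ be $x$ with the other coordinates set to zero. Then

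$$
F-\mathbb E_\mu F=4\,\mathbb E_T[\bar Bx_T\cdot\bar B_0x_{T^c}].
$$

Apply Jensen's inequality and average first over $x_{T^c}$. This gives

$$
\mathbb E_\mu e^{t(F-\mathbb E_\mu F)}\le\mathbb E\exp\big(8t^2|\bar B_0^T\bar Bx_T|^2\big)\le e^{32t^2L^2b^2}.
$$

For each fixed $\eta>0$, the set $\{F>b^2+\eta K\}$ therefore has exponentially small measure under $\mu$. By Eq. (8) and $1/m=O(K^{1/3})$, the same holds under $p_D$. Since $N=2^{o(K)}$, with high probability no sampled neuron lies in this set.

### C.3 Lower bound on the loss

Take $U=B_0-B$ in Eq. (A3). With high probability, every sampled pattern satisfies

$$
BD\cdot UD=F(D)-b^2+q(D)\le\eta K+q(D).
$$

On this event,

$$
\langle\hat A,U\rangle\le\sum_i\omega_i\big(\eta K+q(D_i)\big)+|\zeta|.
$$

The right side is nonnegative. Its mean is $\eta K+O(\sqrt K)$, because $\mathbb E_\nu q=\tau$ and $\max|UD|^2=O(K)$. As $\eta$ is arbitrary, Markov's inequality gives $\langle\hat A,U\rangle\le o(K)$ with high probability.

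On the other hand, Eq. (6) and $C_0\succeq\frac14\mathrm{Id}$ give

$$
\langle A,U\rangle\ge\Gamma-\tau,\qquad \tfrac14\|U\|_F^2\le\mathbb E_\mu|UD|^2\le\mathcal E_0-2(b^2-\tau)+b^2\le\Gamma+\tau.
$$

By Cauchy–Schwarz,

$$
K\mathcal L\ge\frac{(\Gamma-o(K))_+^2}{4(\Gamma+\tau)}\ge\frac\Gamma4-o(K).
$$

Eq. (C1) completes the proof. ∎

## Appendix D. Weak leak: proof of Theorem 4

### D.1 Symmetry

Let $n=K/r$. Define the orthogonal projectors

$$
P_1=\mathrm{Id}-P,\qquad P_3=\mathbf 1\mathbf 1^T/K,\qquad P_2=P-P_3 .
$$

The ranks of $P_1$ and $P_2$ are $d_1=K-n$ and $d_2=n-1$. We have $A=\sum_ja_jP_j$ with $a_1=1-\epsilon$ and $a_2=a_3=1$. Put $a=\mathrm{Tr}A/K=1-\epsilon+\epsilon/r$.

Draw a sign vector $x$ as follows. With probability $(1-\epsilon)/a$, use independent uniform signs. Otherwise, use one independent uniform sign per group. Its covariance is $A/a$. Eq. (4) with $D=(\mathbf 1+x)/2$ and $Y=2ax$ gives $\mathcal E\le4a^2K<4K$. In particular, the Proposition applies and $1/m=O(K^{1/3})$.

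By uniqueness, $p^*$ is invariant under simultaneous permutations of stimuli and contexts that preserve the partition into groups. Hence $\mathbb E_\nu[DD^T]=\sum_jc_jP_j$, and $B=\sum_js_jP_j$ with $s_j=a_j/c_j$.

Write $S=\sum_cD_c$, $h=S/K-\frac12$ and $W_j=|P_jD|^2$. Then

$$
W_1+W_2=K(\tfrac14-h^2),\qquad\mathbb E_\nu W_j=d_jc_j\quad(j=1,2).
$$

### D.2 Optimal parameters

Expanding the squares and using $d_1a_1+d_2a_2=aK-1$, we obtain

$$
\sum_{j=1}^2\frac{d_j(a_j-4ac_j)^2}{c_j}+16a^2K\,\mathbb E_\nu h^2=\sum_{j=1}^2\frac{d_ja_j^2}{c_j}-4a^2K+8a.
$$

The sum on the right is at most $\langle A,B\rangle\le4a^2K+\tau$, so both sides are $O(1)$. For $j=1,2$, the rank $d_j$ is of order $K$ and $c_j\le K/(4d_j)=O(1)$. It follows that

$$
c_j=\frac{a_j}{4a}+O(K^{-1/2}),\qquad s_j=4a+O(K^{-1/2}),\qquad\mathbb E_\nu h^2=O(1/K). \tag{D1}
$$

The left side of the identity is nonnegative, which gives $b^2\ge4a^2K-8$. Also $c_3=\mathbb E_\nu S^2/K\sim K/4$, so $s_3^2W_3=O(1/K)$. Therefore

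$$
q(D)\ge16a^2Kh^2-O(\sqrt K). \tag{D2}
$$

At fixed $S$, we have $q=\text{const}+\kappa W_1$ with $\kappa=s_2^2-s_1^2$. We claim that $\kappa>0$ for large $K$.

If $\kappa\le0$, then $\nu\propto q^{-3/2}$ is nondecreasing in $W_1$ at fixed $S$. This gives

$$
\mathbb E_\nu[W_1\mid S]\ge\mathbb E_\mu[W_1\mid S]=\frac{d_1}{K-1}\,K(\tfrac14-h^2).
$$

Then $c_1\ge\frac14-o(1)$, which contradicts Eq. (D1) because $a_1<a$.

### D.3 Distribution of the gains

Let $R$ be the set of patterns that are constant on every group except possibly one. Then $|R|\le n2^{n+r}$. We claim that, uniformly in $D$,

$$
\nu(D)\le2^{-K+o(K)}\ \text{ for }D\notin R,\qquad\nu(D)\le2^{-n+o(K)}\ \text{ for }D\in R. \tag{D3}
$$

If $|h|\ge K^{-1/5}$, Eq. (D2) gives $v=\tau/q\le1$ for large $K$. By Eq. (8), $2^K\nu(D)=O(\sqrt K)$, which proves both bounds. Assume from now on that $|h|<K^{-1/5}$.

Let $D\notin R$. If $k_g$ is the number of ones in group $g$, then $W_1=\sum_gk_g(r-k_g)/r$. There are two groups with $1\le k_g\le k_{g'}\le r-1$. Moving a one from $g$ to $g'$ preserves $S$ and lowers $W_1$ by at least $2/r$. Since $q$ remains positive, $q(D)\ge2\kappa/r$.

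Every $D'$ with the same $S$ then satisfies $q(D')\le q(D)+\kappa K\le rK\,q(D)$. Summing $\nu(D')\ge(rK)^{-3/2}\nu(D)$ over these patterns gives

$$
\nu(D)\le(rK)^{3/2}\Big/\binom KS=2^{-K+o(K)}.
$$

If $D\in R$, its symmetry orbit contains at least $\binom n{\lfloor S/r\rfloor}=2^{n-o(K)}$ patterns, all of equal mass. This proves Eq. (D3).

### D.4 The threshold

Eqs. (8) and (D3) give $v\le2^{\frac23(K-n)+o(K)}=2^{\theta K+o(K)}$. Part 2 follows from Eq. (A2).

For part 1, Eq. (8) gives $p_D(R)\le2^{-\theta K+o(K)}$. With high probability, no sampled pattern lies in $R$. Take $U=(r-1)P_2-P_1$, so that

$$
BD\cdot UD=(r-1)s_2W_2-s_1W_1=O(K).
$$

Under $\mu$, both $S$ and $W_1$ are sums of $n$ independent bounded variables. By Hoeffding's inequality, $W_1/K$ and $W_2/K$ lie within any fixed distance of $(r-1)/(4r)$ and $1/(4r)$, outside a set of exponentially small measure. Eqs. (D1) and (D3) therefore imply

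$$
\mathbb E_\nu\big[\,|BD\cdot UD|\,1_{D\notin R}\big]=o(K).
$$

In Eq. (A3) we also have $\mathbb E\zeta^2=O(K)$. Hence $\langle\hat A,U\rangle=o(K)$ with high probability.

Finally, $\langle A,U\rangle=(r-1)(\epsilon n-1)$ and $\|U\|_F^2\le(r-1)K$. Cauchy–Schwarz gives, with high probability,

$$
\mathcal L\ge\frac{\langle A-\hat A,U\rangle^2}{K\|U\|_F^2}\ge\frac{\epsilon^2(r-1)}{r^2}-o(1).\qquad∎
$$
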